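# Minimax Optimal Online Distributed Optimization with Quantized Decisions under a Temporal Similarity Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a networked system in which $N$ devices send quantized decisions to an averaging server, under a long-term limit on the dis-similarity between consecutive decisions. The ODOTS algorithm of Wang, Dong, Liang, Boudreau, and Afana has a constraint violation bound that grows polynomially in time. For a quantizer with error $\delta$, it guarantees a time-averaged performance gap of order $\sqrt\delta$. We determine the minimax performance gap of this problem, up to an absolute constant and for all values of its parameters. Our randomized algorithm, Online Distributed Optimization with Staggered Rounding (ODOSR), satisfies the constraint on every run and competes with all benchmark sequences at once. It lowers the cost of quantization to order $\delta(1/N+\sigma)$ per slot, where $\sigma$ measures how far the time-varying device weights are from uniform. A matching lower bound holds even for centralized algorithms. We also prove that randomization is necessary: with sufficiently many devices and arbitrary weights, no deterministic algorithm improves on $\sqrt\delta$.**

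***Index Terms*—Online optimization, temporal similarity, quantization, dynamic regret, minimax lower bound.**

## I. Introduction

In many distributed learning systems, the uplink from the devices to the server is the scarcest resource. Local models are therefore quantized, and each is encoded relative to its predecessor. Such encoding is cheap only when consecutive models are close, so the optimizer itself has to control how fast they change.

Wang, Dong, Liang, Boudreau, and Afana [1] formalized this as online optimization with an average dis-similarity budget $\epsilon$. Over $T$ slots, their ODOTS algorithm has performance gap $\mathcal O(\max\{T^{\frac{1+\mu}2},T^{\frac{3+\nu}4}\})$ and constraint violation $\mathcal O(T^{\frac{7+\nu}8})$ [1, Theorems 1–2, Corollary 1]. Here $T^\nu$ bounds the variation of the device weights, and $T^\mu$ bounds, among other quantities, the benchmark's path length and the accumulated quantization error $\Lambda_T$. For equal weights, the bounds are $\mathcal O(T^{\frac{1+\mu}2})$ and $\mathcal O(T^{\frac34})$.

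For a fixed quantizer with error $\delta$, however, the available estimate is only $\Lambda_T\le\delta T$. The bound in [1, Theorem 1] contains $\frac{D^2T}{4\alpha}+2\alpha R\Lambda_T$, where $D$ bounds the gradients, $R$ is the diameter of the feasible set, and $\alpha$ is tunable. It thus guarantees no less than $D\sqrt{2R\delta}$ per slot, however many devices cooperate. Moreover, its benchmark must stay near the algorithm's own decisions.

We seek the best possible guarantee in the same system. There are three obstacles: 1) A small gradient step is erased by nearest-point rounding, while fresh random rounding of a decision spends up to order $\delta^2$ of the budget per slot. 2) The average can lie between grid points only if the devices disagree, and unknown weights turn this disagreement into noise. 3) Decisions are the only messages, so gradient information must pass through this noise within the same budget.

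Our contributions are the following.

- We show that the minimax expected gap to benchmarks of path length at most $P$ is
$$\Theta\Big(\min\Big\{DRT,\ D\sqrt{R(R+P)T}+DR(R+P)\Big(\frac1{\sqrt\epsilon}+\frac\delta\epsilon\Big)+D\delta\Big(\frac1N+\sigma\Big)T\Big\}\Big),\tag{1}$$
with absolute constants. Here $\sigma=0$ means equal weights and $\sigma=1$ allows all weights.
- We attain (1) with ODOSR, which has no constraint violation, evaluates one gradient per device per slot, and does not know $P$. It uses a shared random seed and the value of $\sigma$.
- In the notation of [1], ODOSR has expected gap $\mathcal O(T^{\frac{1+\mu}2})$ for every $\nu$. It needs only $\delta T=\mathcal O(T^{\frac{1+\mu}2})$, rather than $\delta T=\mathcal O(T^\mu)$.
- We prove that with arbitrary weights and large $N$, every deterministic algorithm has gap $\Omega(D\sqrt{R\delta}\,T)$, even without the constraint.

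Section II reviews earlier work and Section III states the problem. Sections IV and V present and analyze ODOSR. Section VI proves the lower bounds, Section VII interprets the results for federated learning, and Section VIII concludes.

## II. Related Work

### A. Online Optimization with Long-Term Constraints

The closest work is [1], whose system model we adopt. Recent centralized algorithms also avoid Slater's condition. They achieve $\mathcal O(\sqrt T)$ static regret with $\mathcal O(\sqrt T\log T)$ violation [2], [3], or dynamic bounds that scale with the variation of the losses and constraints [4]. In these works a single learner observes the loss and plays unquantized decisions.

### B. Quantized and Compressed Learning

For a single learner, randomized rounding of the iterates gives an error proportional to the grid spacing [5], [6]. Suresh, Sun, Ro, and Yu [7] showed that rounding thresholds spread across devices by a random permutation estimate an equally weighted mean of nearby vectors with error of order $\delta/N$. Our staggered rounding is based on their idea. To use it here, we freeze the thresholds over time and control the effect of unknown weights. Yang, Li, and Zhang [8] obtained optimal static regret with contractive gradient compressors and error feedback. Their model has equal weights, no fixed decision grid, and no dis-similarity constraint.

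### C. Dynamic Regret and Movement Budgets

The first summand in (1) is the optimal dynamic regret of ordinary online convex optimization [9], [10]. For one unquantized learner, earlier work covers static regret under a movement budget [11] and dynamic regret with switching costs [12]. A dynamic upper bound of the same form as our second summand appears in [13]. Our lower bound on that summand reduces the quantized problem to the known block construction for limited switching (see [14]).

We borrow several other tools: a geometric family of step sizes [10] combined sequentially [15], importance-weighted sampling of slots [16], an auxiliary sequence driven by the gradient noise [17], and a martingale for sampling without replacement [18]. The new results are the joint characterization (1), the signaling scheme that attains it for every budget and weight class, and the deterministic lower bound.

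## III. System Model and Problem Formulation

### A. Online Distributed Optimization Objective

In slot $t\in\{1,\dots,T\}$, device $n\in\{1,\dots,N\}$ observes a local loss $f_t^n$ on $\mathcal X=[-x_{\max},x_{\max}]^d$. The Euclidean diameter of $\mathcal X$ is $R=2\sqrt d\,x_{\max}$. The global loss is $f_t=\sum_nw_t^nf_t^n$, where $\mathbf w_t$ is a probability vector.

The losses may depend on what happened in earlier slots. The weights are fixed in advance and are not revealed to the devices. We describe them by a number $\sigma\in[0,1]$ such that
$$\frac1T\sum_{t=1}^T\sigma_t^2\le\sigma^2,\qquad\sigma_t\triangleq\Big\|\mathbf w_t-\frac1N\mathbf 1\Big\|.\tag{2}$$
Every weight sequence satisfies (2) with $\sigma=1$.

### B. Local Decision Quantization

Let $s\ge2$ be an integer and $\Delta=x_{\max}/(s-1)$. Device $n$ chooses $\mathbf x_t^n\in\mathcal X$ and transmits a nearest point $\hat{\mathbf x}_t^n$ of the grid $\mathcal G=\mathcal X\cap\Delta\mathbb Z^d$. The largest quantization error is
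$$\delta=\frac{\sqrt d\,\Delta}2=\frac R{4(s-1)}.$$
The server broadcasts, without error,
$$\hat{\mathbf x}_{t+1}=\sum_{n=1}^Nw_t^n\hat{\mathbf x}_t^n.\tag{3}$$
Initially $\hat{\mathbf x}_1=\hat{\mathbf x}_0^n=\mathbf 0$. A device sees only its own losses, the broadcasts, and any random seeds.

### C. Problem Formulation

Given $\epsilon>0$, the problem of [1] is to minimize $\sum_tf_t(\hat{\mathbf x}_t)$ subject to
$$\frac1N\sum_{t=1}^T\sum_{n=1}^N\big(\|\mathbf x_t^n-\hat{\mathbf x}_{t-1}^n\|^2-\epsilon\big)\le0.\tag{4}$$
For any benchmark $\mathbf u=(\mathbf u_1,\dots,\mathbf u_T)\in\mathcal X^T$, define
$$\mathrm{Gap}(\mathbf u)\triangleq\sum_{t=1}^T\big(f_t(\hat{\mathbf x}_t)-f_t(\mathbf u_t)\big),\qquad P(\mathbf u)\triangleq\sum_{t=1}^{T-1}\|\mathbf u_{t+1}-\mathbf u_t\|.$$
With $v\triangleq\min\{\sqrt\epsilon,\epsilon/\delta\}$ and $\kappa\triangleq\frac1N+\sigma$, our target bound is
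$$\mathcal B(P)\triangleq D\sqrt{R(R+P)T}+\frac{DR(R+P)}v+D\kappa\delta T.\tag{5}$$

**Remark 1.** The benchmark $\mathbf x_t^{\rm ctr}$ of [1] minimizes $f_t$ over the points of $\mathcal X$ within distance $\sqrt\epsilon$ of every $\hat{\mathbf x}_{t-1}^n$. An algorithm can manipulate it. For example, let $d=1$ and $\epsilon=\Delta^2$, and let two equally weighted devices always send $\Delta$ and $-\Delta$. Then $\mathbf x_t^{\rm ctr}=\hat{\mathbf x}_t=0$ for $t\ge2$, whatever the losses. We therefore compete with all sequences, and recover $\{\mathbf x_t^{\rm ctr}\}$ as a special case in Corollary 1.

## IV. Online Distributed Optimization with Staggered Rounding

All devices compute the same unquantized reference $\mathbf z_t\in\mathcal X$ from the broadcasts. They round it in a coordinated way, and report gradients by adding occasional pulses. The parameters are
$$a=\kappa\delta,\qquad q=\min\Big\{1,\frac v{100a}\Big\},\qquad G=\frac D{\sqrt q},\qquad\bar\eta=\frac v{400D}.\tag{6}$$
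We write $\Pi$ for Euclidean projection and $[\cdot]_+$ for the entry-wise positive part. The diagonal matrix $\mathbf S(\mathbf c)$ has $i$-th entry $1$ if $c_i\ge0$ and $-1$ otherwise.

### A. Staggered Rounding

At initialization, the devices receive labels $\pi_1,\dots,\pi_N$ that form a uniformly random permutation of $\{0,\dots,N-1\}$. For $\mathbf c$ in the finer grid $\mathcal G_N=\mathcal X\cap\frac\Delta N\mathbb Z^d$, let
$$\mathbf b^n(\mathbf c)=\Delta\Big\lfloor\frac{\mathbf c}\Delta+\frac{\pi_n}N\mathbf 1\Big\rfloor.\tag{7}$$
The reference is followed by an anchor $\mathbf c_t\in\mathcal G_N$, with $\mathbf c_1=\mathbf z_1=\mathbf 0$ and
$$c_{t+1,i}=\begin{cases}c_{t,i},&\text{if }|z_{t+1,i}-c_{t,i}|<\Delta/N,\\ \text{the multiple of }\Delta/N\text{ nearest to }z_{t+1,i},&\text{otherwise.}\end{cases}\tag{8}$$
Ties are broken by a fixed rule. The first case keeps small oscillations of $\mathbf z_t$ from consuming the budget.

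### B. Gradient Pulses

In slot $t$, the shared seed provides a fresh variable $\zeta_t$, independent of the past and of the current losses. It equals $1$ or $-1$ with probability $q/2$ each, and $0$ otherwise.

Device $n$ is *active* in slot $t$ if its earlier pulses $\mathbf r_\tau^n$ satisfy
$$\sum_{\tau<t}\|\mathbf r_\tau^n\|^2+9\delta^2\le\frac{\epsilon T}{16}.\tag{9}$$
An inactive device sets $\mathbf p_t^n=\mathbf 0$. An active device computes
$$\mathbf p_t^n=\hat{\mathbf x}_t-\Pi_{\mathcal X}\Big(\hat{\mathbf x}_t-\frac aD\nabla f_t^n(\hat{\mathbf x}_t)\Big).\tag{10}$$
The pulse $\mathbf r_t^n$ is obtained by rounding each entry of $\frac12[\zeta_t\mathbf p_t^n]_+$ to an adjacent multiple of $\Delta$, without bias and independently across devices. The local decision is
$$\mathbf x_t^n=\mathbf b^n(\mathbf c_{t+1})-\mathbf S(\mathbf c_{t+1})\mathbf r_t^n.\tag{11}$$
From the next broadcast, every device decodes
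$$\hat{\mathbf g}_t=\frac{4D}{qa}\,\zeta_t\,\mathbf S(\mathbf c_{t+1})(\mathbf c_{t+1}-\hat{\mathbf x}_{t+1}).\tag{12}$$

Pulses always point away from the nearer face of $\mathcal X$, so they are never clipped. The sign of $\zeta_t$ restores the sign of the gradient and removes the bias caused by unequal weights. When the budget is tight, the devices signal in fewer slots but at the same amplitude $a$, which keeps the signal comparable to the noise from the weights.

### C. Damped Reference Update

Let $\eta_0=\min\{R/(G\sqrt T),\bar\eta\}$, $K=\lfloor\log_2(\bar\eta/\eta_0)\rfloor$, $\eta_k=2^k\eta_0$, and $\beta_k=2^{-k}\eta_0/R^2$. We keep points $\mathbf y_t^0,\dots,\mathbf y_t^K\in\mathcal X$ and coefficients $\theta_t^0,\dots,\theta_t^{K-1}\in[0,1]$, all zero for $t=1,2$. They define
$$\mathbf z_t^K=\mathbf y_t^K,\qquad\mathbf z_t^k=(1-\theta_t^k)\mathbf y_t^k+\theta_t^k\mathbf z_t^{k+1}\ \ (k<K),\qquad\mathbf z_t=\mathbf z_t^0.\tag{13}$$
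Given inputs $\mathbf h_t\in\mathbb R^d$ and nonincreasing factors $\lambda_t\in(0,1]$, the update is
$$\begin{aligned}\mathbf y_{t+2}^k&=\Pi_{\mathcal X}\big(\mathbf y_{t+1}^k-\lambda_t\eta_k\mathbf h_t\big),\\ \theta_{t+2}^k&=\Pi_{[0,1]}\big(\theta_{t+1}^k-\lambda_t\beta_k\langle\mathbf h_t,\mathbf z_t^{k+1}-\mathbf y_t^k\rangle\big).\end{aligned}\tag{14}$$
ODOSR uses $\mathbf h_t=\hat{\mathbf g}_t$ and
$$\lambda_t=\frac1{\max\{1+V_t,(1+U_t)^2\}},\qquad V_t=\sum_{\tau\le t}\frac{\|\hat{\mathbf g}_\tau\|^2}{G^2T},\qquad U_t=\sum_{\tau\le t}\frac{\|\hat{\mathbf g}_\tau\|}{DT}.\tag{15}$$
This damping bounds the movement of the reference on every run.

### D. ODOSR Algorithm

**Algorithm 1** ODOSR: Device $n$'s algorithm

1. Obtain $\pi_n$ from the shared seed. For each $t$, do steps 2–5.
2. If $t\ge2$, decode $\hat{\mathbf g}_{t-1}$ via (12) and compute $\mathbf z_{t+1}$ via (13)–(15).
3. Compute the anchor $\mathbf c_{t+1}$ via (8).
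4. Test (9), compute $\mathbf p_t^n$, and draw $\mathbf r_t^n$.
5. Transmit the decision (11).

The server distributes the seed once and afterwards only computes (3).

**Remark 2.** The constraint is vacuous for $\epsilon\ge R^2$. For $\epsilon\le R^2$ we have $K=\mathcal O(\log T)$, so a slot costs each device one gradient and $\mathcal O(d\log T)$ arithmetic operations.

## V. Performance Bounds of ODOSR

### A. Preliminaries

We use the two assumptions of [1, Theorem 1]. Subgradients may replace gradients.

**Assumption 1.** Every $f_t^n$ is convex on $\mathcal X$.

**Assumption 2.** $\|\nabla f_t^n(\mathbf x)\|\le D$ for all $\mathbf x\in\mathcal X$, $n$, and $t$.

The symbol $\lesssim$ hides absolute constants only. The definitions give
$$a\le2\delta\le\frac R2,\qquad v^2\le\epsilon,\qquad v\delta\le\epsilon,\qquad\frac1q\le1+\frac{100a}v.\tag{16}$$
Let $\mathbb E_t$ denote expectation given the labels, the history before slot $t$, and the losses of slot $t$. This information determines $\hat{\mathbf x}_t$, $\mathbf z_{t+1}$, $\mathbf c_{t+1}$, and all $\mathbf p_t^n$.

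**Lemma 1.** For every $\mathbf c\in\mathcal G_N$, we have $\frac1N\sum_n\mathbf b^n(\mathbf c)=\mathbf c$. The decision (11) lies in $\mathcal G$, so $\hat{\mathbf x}_t^n=\mathbf x_t^n$. Furthermore,
$$\mathbb E\max_{\mathbf c\in\mathcal G_N}\Big\|\sum_nw_t^n\mathbf b^n(\mathbf c)-\mathbf c\Big\|^2\le32\delta^2\sigma_t^2.\tag{17}$$

*Proof:* Write $c_i=\Delta(l+j/N)$ with integers $l$ and $0\le j<N$. Then $b_i^n(\mathbf c)$ equals $\Delta(l+1)$ for the $j$ devices with the largest labels, and $\Delta l$ for the others. This proves the first claim.

It also shows that $b_i^n(\mathbf c)\in[0,x_{\max}]$ if $c_i\ge0$, and $b_i^n(\mathbf c)\in[-x_{\max},0]$ otherwise. The entries of $\mathbf p_t^n$ have magnitude at most $2x_{\max}$, so those of $\mathbf r_t^n$ are multiples of $\Delta$ in $[0,x_{\max}]$. The second claim follows.

For (17), assume $N\ge2$, since the case $N=1$ is trivial. Let $A_j$ be the sum of $w_t^n-1/N$ over the $j$ largest labels. Each entry of the vector in (17) equals $\Delta A_j$ for some $j$. Given the first $j$ summands, the next has mean $-A_j/(N-j)$. Hence $A_j/(N-j)$ is a martingale for $j<N$. Also, $\mathbb EA_j^2=\frac{j(N-j)}{N(N-1)}\sigma_t^2$. With $m=\lfloor N/2\rfloor$, Doob's $L^2$ inequality gives
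$$\mathbb E\max_{1\le j\le m}A_j^2\le4(N-1)^2\frac{\mathbb EA_m^2}{(N-m)^2}\le4\sigma_t^2.$$
Since $A_N=0$, reversing the order gives the same bound for $j\ge N-m$. Thus the left side of (17) is at most $8d\Delta^2\sigma_t^2=32\delta^2\sigma_t^2$. ∎

### B. Bounds on the Reference and the Pulses

The next lemma is deterministic and holds for arbitrary inputs.

**Lemma 2.** Let $Y=\max\{1/\lambda_T,\ \sum_{t\le T}\|\mathbf h_t\|^2/(G^2T)\}$. The recursion (13)–(14) satisfies, for all $\mathbf u\in\mathcal X^T$,
$$\sum_{t=1}^T\langle\mathbf h_t,\mathbf z_t-\mathbf u_t\rangle\lesssim Y\mathcal B(P(\mathbf u)),\tag{18}$$
$$\|\mathbf z_{t+2}-\mathbf z_{t+1}\|\le3\bar\eta\lambda_t\|\mathbf h_t\|.\tag{19}$$

*Proof:* First consider $\mathbf y_{t+2}=\Pi(\mathbf y_{t+1}-\lambda_t\eta\mathbf h_t)$, with $\mathbf y_1=\mathbf y_2$, on a closed convex set of diameter $\rho$. Put $P=P(\mathbf u)$, $\mathbf u_{T+1}=\mathbf u_T$, and $d_t=\|\mathbf y_{t+1}-\mathbf u_t\|^2\le\rho^2$. Nonexpansiveness of the projection gives
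$$\langle\mathbf h_t,\mathbf y_{t+1}-\mathbf u_t\rangle\le\frac{d_t-d_{t+1}+2\rho\|\mathbf u_{t+1}-\mathbf u_t\|}{2\lambda_t\eta}+\frac\eta2\|\mathbf h_t\|^2.$$
Also, $\langle\mathbf h_t,\mathbf y_t-\mathbf y_{t+1}\rangle\le\eta\|\mathbf h_t\|\|\mathbf h_{t-1}\|$, with $\mathbf h_0=\mathbf 0$. Summing by parts and using that $\lambda_t$ is nonincreasing, we get
$$\sum_t\langle\mathbf h_t,\mathbf y_t-\mathbf u_t\rangle\le\frac{\rho^2+2\rho P}{2\lambda_T\eta}+\frac{3\eta}2\sum_t\|\mathbf h_t\|^2.\tag{20}$$

Now fix $k$ and let $\ell_t^j=\langle\mathbf h_t,\mathbf z_t^{j+1}-\mathbf y_t^j\rangle$, so $|\ell_t^j|\le R\|\mathbf h_t\|$. From (13),
$$\langle\mathbf h_t,\mathbf z_t-\mathbf y_t^k\rangle=\sum_{j<k}(\theta_t^j-1)\ell_t^j+\theta_t^k\ell_t^k,$$
where the last term is absent if $k=K$. If $K=0$, this expression is zero. Otherwise $R^2/\eta_0=\eta_0G^2T$. Applying (20) to each $\theta^j$, with constant benchmark $1$ or $0$, yields
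$$\sum_t\langle\mathbf h_t,\mathbf z_t-\mathbf y_t^k\rangle\le Y\Big(\frac{2^kR^2}{\eta_0}+3\eta_0G^2T\Big)\le4Y\eta_kG^2T.$$
Adding (20) for $\mathbf y^k$ bounds the left side of (18) by $Y\big(R(R+P)/\eta_k+\frac{11}2\eta_kG^2T\big)$.

Let $\eta^\star=\sqrt{R(R+P)/(G^2T)}\ge\eta_0$, and take the largest $k\le K$ with $\eta_k\le\eta^\star$. Then $2\eta_k>\min\{\eta^\star,\bar\eta\}$, so the bound is at most
$$Y\Big(8G\sqrt{R(R+P)T}+\frac{800DR(R+P)}v\Big).$$
Finally,
$$G\sqrt{R(R+P)T}\overset{(a)}\le D\sqrt{R(R+P)T}+10\sqrt{DaT\cdot\frac{DR(R+P)}v}\overset{(b)}\le5\mathcal B(P),\tag{21}$$
where (a) uses (16) and (b) uses $2\sqrt{xy}\le x+y$. This proves (18).

For (19), the displacement of $\mathbf z^k$ in one update is at most the larger of the displacements of $\mathbf y^k$ and $\mathbf z^{k+1}$, plus $R$ times that of $\theta^k$. Downward induction on $k$ bounds the displacement of $\mathbf z^0$ by $\lambda_t\|\mathbf h_t\|(\bar\eta+R^2\sum_k\beta_k)$. Since $R^2\sum_k\beta_k\le2\eta_0\le2\bar\eta$, we obtain (19). ∎

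Inequality (21) explains why rare signaling suffices. Its cost is of the order of the geometric mean of two terms that, by Theorem 3 below, every algorithm must pay.

**Lemma 3.** Let $\bar{\mathbf g}_t=\frac Da\sum_nw_t^n\mathbf p_t^n$. Then $\|\bar{\mathbf g}_t\|\le D$, $\mathbb E_t\hat{\mathbf g}_t=\bar{\mathbf g}_t$, and
$$\mathbb EV_T\lesssim1,\qquad\mathbb EU_T^2\lesssim1+\frac1{qT},\qquad\mathbb E\sum_{t=1}^T\|\hat{\mathbf x}_t-\mathbf z_t\|\lesssim aT.\tag{22}$$

*Proof:* Nonexpansiveness in (10) gives $\|\mathbf p_t^n\|\le a$, and hence $\|\bar{\mathbf g}_t\|\le D$. Put $\bar{\mathbf r}_t=\sum_nw_t^n\mathbf r_t^n$ and $\mathbf e_t=\sum_nw_t^n\mathbf b^n(\mathbf c_{t+1})-\mathbf c_{t+1}$. Then
$$\hat{\mathbf x}_{t+1}-\mathbf c_{t+1}=\mathbf e_t-\mathbf S(\mathbf c_{t+1})\bar{\mathbf r}_t,\qquad\hat{\mathbf g}_t=\frac{4D}{qa}\zeta_t\big(\bar{\mathbf r}_t-\mathbf S(\mathbf c_{t+1})\mathbf e_t\big).$$
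The vector $\mathbf S(\mathbf c_{t+1})\mathbf e_t$ is determined before $\zeta_t$ is drawn, and $\mathbb E_t\zeta_t=0$. Also, $\mathbb E_t[\zeta_t\mathbf r_t^n]=\frac q4([\mathbf p_t^n]_+-[-\mathbf p_t^n]_+)=\frac q4\mathbf p_t^n$. Thus $\mathbb E_t\hat{\mathbf g}_t=\bar{\mathbf g}_t$.

Unbiased rounding of a number $m\ge0$ has variance at most $\Delta m$. Given also $\zeta_t$, each pulse therefore has a mean of norm at most $a/2$ and total variance at most $\Delta\sqrt d\,a/2=\delta a$. By independence across devices,
$$\mathbb E_t\big[\|\hat{\mathbf x}_{t+1}-\mathbf c_{t+1}\|^2\,\big|\,\zeta_t\big]\le a^2\psi_t^2,\qquad\psi_t\triangleq\Big(\frac12+\frac{2\|\mathbf w_t\|^2}\kappa+\frac{2\|\mathbf e_t\|^2}{a^2}\Big)^{\frac12}.\tag{23}$$
We have $\sum_t\|\mathbf w_t\|^2=\sum_t(\frac1N+\sigma_t^2)\le\kappa T$. Although $\mathbf c_{t+1}$ depends on the labels, the maximum in (17) gives $\sum_t\mathbb E\|\mathbf e_t\|^2\le32a^2T$. Therefore $\sum_t\mathbb E\psi_t^2\le67T$.

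Since $\zeta_t\ne0$ with probability $q$, (23) implies
$$\mathbb E_t\|\hat{\mathbf g}_t\|\le4D\psi_t,\qquad\mathbb E_t\|\hat{\mathbf g}_t\|^2\le16G^2\psi_t^2.$$
The second inequality bounds $\mathbb EV_T$. Splitting $U_T$ into its conditional means and a martingale gives
$$\mathbb EU_T^2\le2\,\mathbb E\Big(\frac4T\sum_t\psi_t\Big)^2+\frac2{D^2T^2}\sum_t\mathbb E\|\hat{\mathbf g}_t\|^2\lesssim1+\frac1{qT}.$$
The last bound in (22) follows from (23), from $\hat{\mathbf x}_1=\mathbf z_1$, and from $\|\mathbf c_t-\mathbf z_t\|\le2\delta/N\le2a$, which holds by (8). ∎

**Lemma 4.** On every run, $\sum_t\|\mathbf r_t^n\|^2\le\epsilon T/16$ for each $n$. For each $n$ and $t$, device $n$ is inactive in slot $t$ with probability at most $576\delta^2/(\epsilon T)$.

*Proof:* Let $X_t=\|\mathbf r_t^n\|^2$. Then $X_t\le(a/2+2\delta)^2\le9\delta^2$, and $X_t=0$ for an inactive device. The first claim follows from (9).

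For the second, assume $9\delta^2\le\epsilon T/32$, since otherwise the stated bound exceeds one. We have
$$\mathbb E_tX_t\le q\Big(\frac{a^2}4+\delta a\Big)\le\frac32q\delta a\le\frac{3\epsilon}{200}\le\frac\epsilon{64}.$$
Inactivity in slot $t$ requires $\sum_{\tau<t}X_\tau>\epsilon T/32$, and hence $\sum_{\tau<t}(X_\tau-\mathbb E_\tau X_\tau)>\epsilon T/64$. This martingale has second moment at most $\sum_\tau\mathbb EX_\tau^2\le9\delta^2\epsilon T/64$. Chebyshev's inequality completes the proof. ∎

### C. Bound on the Performance Gap

**Theorem 1.** Under Assumptions 1 and 2 and condition (2), there is a random variable $Z\ge1$ with $\mathbb EZ\lesssim1$ such that ODOSR satisfies
$$\mathrm{Gap}(\mathbf u)\le Z\,\mathcal B(P(\mathbf u))\quad\text{for all }\mathbf u\in\mathcal X^T\text{ simultaneously.}\tag{24}$$
In particular, $\mathbb E\sup_{P(\mathbf u)\le P}\mathrm{Gap}(\mathbf u)\lesssim\min\{DRT,\mathcal B(P)\}$ for every $P\ge0$.

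*Proof:* We always have $\mathrm{Gap}(\mathbf u)\le DRT$. If $vT<R$, then $\mathcal B(0)\ge DRT$ and $Z=1$ suffices. Assume $vT\ge R$, so that $1/(qT)\le51$ by (16).

For an active device, write $\mathbf g=\frac aD\nabla f_t^n(\hat{\mathbf x}_t)$ and $\mathbf p=\mathbf p_t^n$. The optimality condition for the projection in (10) gives
$$\langle\mathbf g-\mathbf p,\hat{\mathbf x}_t-\mathbf u_t\rangle\le\langle\mathbf g-\mathbf p,\mathbf p\rangle\le\frac{\|\mathbf g\|^2}4\le\frac{a^2}4.$$
By convexity,
$$f_t^n(\hat{\mathbf x}_t)-f_t^n(\mathbf u_t)\le\frac Da\langle\mathbf p_t^n,\hat{\mathbf x}_t-\mathbf u_t\rangle+\frac{Da}4.$$
For an inactive device, the left side is at most $DR$ and $\mathbf p_t^n=\mathbf 0$. Let $I_t^n$ indicate inactivity. Taking weighted sums, we obtain
$$\mathrm{Gap}(\mathbf u)\le\sum_t\langle\bar{\mathbf g}_t,\mathbf z_t-\mathbf u_t\rangle+F,\tag{25}$$
where
$$F\triangleq D\sum_t\|\hat{\mathbf x}_t-\mathbf z_t\|+\frac{DaT}4+DR\sum_{t,n}w_t^nI_t^n.$$
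The weights are fixed in advance, so Lemmas 3 and 4 give $\mathbb EF\lesssim DaT+DR\delta^2/\epsilon$. Since $\delta^2/\epsilon\le R/v$, we have $\mathbb EF\lesssim\mathcal B(0)$.

Let $\boldsymbol\xi_t=\bar{\mathbf g}_t-\hat{\mathbf g}_t$. By Lemma 3, $\mathbb E_t\boldsymbol\xi_t=\mathbf 0$ and $\sum_t\mathbb E\|\boldsymbol\xi_t\|^2\lesssim G^2T$. For the analysis only, let $\mathbf z_t'$ be generated by (13)–(14) with inputs $\boldsymbol\xi_t$ and all damping factors equal to one. Then
$$\sum_t\langle\bar{\mathbf g}_t,\mathbf z_t-\mathbf u_t\rangle=\sum_t\langle\hat{\mathbf g}_t,\mathbf z_t-\mathbf u_t\rangle+\sum_t\langle\boldsymbol\xi_t,\mathbf z_t'-\mathbf u_t\rangle+M,\tag{26}$$
where $M=\sum_t\langle\boldsymbol\xi_t,\mathbf z_t-\mathbf z_t'\rangle$ is a sum of martingale differences. Hence $\mathbb E|M|\lesssim RG\sqrt T\lesssim\mathcal B(0)$ by (21).

By Lemma 2, the two sums on the right of (26) total at most $C(Y+Y')\mathcal B(P(\mathbf u))$, where $C$ is absolute and
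$$Y=\max\{1+V_T,(1+U_T)^2\},\qquad Y'=1+\sum_t\frac{\|\boldsymbol\xi_t\|^2}{G^2T}.$$
Both have bounded expectation, by (22) and $1/(qT)\le51$. None of $Y,Y',M,F$ depends on $\mathbf u$. Thus (24) holds with $Z=1+C(Y+Y')+(|M|+F)/\mathcal B(0)$. ∎

### D. Bound on the Constraint Violation

We first convert movement of the reference into movement on the grid.

**Lemma 5.** On every run,
$$\frac1N\sum_{t,n}\|\mathbf b^n(\mathbf c_{t+1})-\mathbf b^n(\mathbf c_t)\|^2\le\sum_t\Big(\|\mathbf z_{t+1}-\mathbf z_t\|^2+24\delta\|\mathbf z_{t+1}-\mathbf z_t\|\Big).\tag{27}$$

*Proof:* Fix a coordinate and omit its index. Let $L_t=|z_{t+1}-z_t|$, $J_t=|c_{t+1}-c_t|$, and $\phi_t=|z_t-c_t|<\Delta/N$. We claim that
$$J_t\le3(L_t+\phi_t-\phi_{t+1}).$$
If the anchor stays, this is the triangle inequality. Otherwise, $\phi'=|z_{t+1}-c_t|$ satisfies $2\phi_{t+1}\le\Delta/N\le\phi'\le L_t+\phi_t$. Hence $J_t\le\phi'+\phi_{t+1}\le3(\phi'-\phi_{t+1})$, which proves the claim. Since $\phi_1=0$, we get $\sum_tJ_t\le3\sum_tL_t$.

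Also, $J_t\le L_t+\frac32\Delta$. Multiplying by $J_t$ and using $2J_tL_t\le J_t^2+L_t^2$ gives $J_t^2\le L_t^2+3\Delta J_t$.

The $N$ differences $b^n(c_{t+1})-b^n(c_t)$ share a sign and have magnitude at most $J_t+\Delta$. By Lemma 1, their mean magnitude is $J_t$. Their mean square is therefore at most $J_t(J_t+\Delta)\le L_t^2+4\Delta J_t$. Summing over slots and coordinates, and using $\Delta\|\cdot\|_1\le2\delta\|\cdot\|$, proves (27). ∎

**Theorem 2.** Under Assumption 2, ODOSR satisfies (4) on every run. This holds for every weight sequence, whether or not it satisfies (2).

*Proof:* For any nondecreasing sequence with $A_0=0$, we have $\sum_t(A_t-A_{t-1})/(1+A_t)^2\le1$. Applying this to $V_t$ and $U_t$ gives
$$\sum_t\lambda_t^2\|\hat{\mathbf g}_t\|^2\le G^2T,\qquad\sum_t\lambda_t\|\hat{\mathbf g}_t\|\le DT.$$
By (19) and $\mathbf z_2=\mathbf z_1$, the right side of (27) is at most
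$$9\bar\eta^2G^2T+72\delta\bar\eta DT\overset{(a)}\le\Big(\frac{9\cdot201}{400^2}+\frac{72}{400}\Big)\epsilon T\le\frac{\epsilon T}4,$$
where (a) uses $v^2/q\le v^2+100av\le201\epsilon$ and $v\delta\le\epsilon$.

With $\mathbf r_0^n=\mathbf 0$, Lemma 1 and (11) give
$$\|\mathbf x_t^n-\hat{\mathbf x}_{t-1}^n\|\le\|\mathbf b^n(\mathbf c_{t+1})-\mathbf b^n(\mathbf c_t)\|+\|\mathbf r_t^n\|+\|\mathbf r_{t-1}^n\|.$$
By Minkowski's inequality and Lemma 4,
$$\Big(\frac1N\sum_{t,n}\|\mathbf x_t^n-\hat{\mathbf x}_{t-1}^n\|^2\Big)^{\frac12}\le\sqrt{\frac{\epsilon T}4}+2\sqrt{\frac{\epsilon T}{16}}=\sqrt{\epsilon T}.$$
This is (4). ∎

### E. Discussion on the Performance Bounds

**Corollary 1.** Under the hypotheses of Theorem 1, ODOSR has no constraint violation and satisfies the following.

*Per-slot benchmark:* On every run on which $\{\mathbf x_t^{\rm ctr}\}$ exists, with $\Pi_T=P(\mathbf x^{\rm ctr})$,
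$$\mathrm{Gap}(\mathbf x^{\rm ctr})\le2Z\big(D\sqrt{R(R+\Pi_T)T}+D\delta T\big).\tag{28}$$
If $\epsilon\ge\delta^2$, the term $D\delta T$ can be replaced by $D\kappa\delta T$.

*Growth rates:* Fix $D$, $R$, $\epsilon$, and $\mu\in[0,1]$. If $P=\mathcal O(T^\mu)$ and $\kappa\delta T=\mathcal O(T^{\frac{1+\mu}2})$, then
$$\mathbb E\sup_{P(\mathbf u)\le P}\mathrm{Gap}(\mathbf u)=\mathcal O\big(T^{\frac{1+\mu}2}\big).$$

*Proof:* Since $\hat{\mathbf x}_t$ is a convex combination of the $\hat{\mathbf x}_{t-1}^n$, we have $\|\mathbf x_t^{\rm ctr}-\hat{\mathbf x}_t\|\le\sqrt\epsilon$. Thus $\mathrm{Gap}(\mathbf x^{\rm ctr})\le D\sqrt\epsilon\,T$, which gives (28) if $\epsilon<\delta^2$. Otherwise $v=\sqrt\epsilon$, and we combine this estimate with (24), $\kappa\le2$, and
$$\min\Big\{\frac{DR(R+\Pi_T)}{\sqrt\epsilon},\ D\sqrt\epsilon\,T\Big\}\le D\sqrt{R(R+\Pi_T)T}.$$
The second part follows from (5), because $v\ge\min\{\sqrt\epsilon,4\epsilon/R\}$. ∎

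Compared with [1, Corollary 1], the violation and the term $T^{\frac{3+\nu}4}$ disappear, and neither $\mu$ nor $\nu$ is needed for tuning. The guarantees differ in form: ours is in expectation and uses the known resolution $\delta$, while that of [1] is deterministic and uses the errors realized by ODOTS. The next section shows that the term $D\kappa\delta T$ cannot be avoided in the worst case.

## VI. Lower Bounds

### A. A Matching Bound for All Algorithms

Here we allow a stronger algorithm. Its decisions in slot $t$ may depend on all devices' losses through slot $t$, all weights through slot $t-1$, and arbitrary shared randomness.

**Theorem 3.** Fix any $N,d,s,T,\epsilon,\sigma$ and $0\le P\le R(T-1)$. Suppose such an algorithm satisfies (4) in expectation on every instance obeying Assumptions 1 and 2 and (2). Then there are such an instance and a benchmark with $P(\mathbf u)\le P$, both fixed in advance, for which
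$$\mathbb E\,\mathrm{Gap}(\mathbf u)\gtrsim\min\{DRT,\mathcal B(P)\}.$$

*Proof:* We give three constructions and take the worst. In each, all devices have the same loss. For a random construction, averaging yields a fixed instance with at least the same expected gap.

*1) The first two terms of (5).* Use equal weights, and let $\mathbf k_t^n=\hat{\mathbf x}_t^n-\hat{\mathbf x}_{t-1}^n$. Nearest-point rounding gives $\|\mathbf k_t^n\|\le2\|\mathbf x_t^n-\hat{\mathbf x}_{t-1}^n\|$. The average of $\mathbb E\|\mathbf k_t^n\|^2$ over $t$ and $n$ is therefore at most $4\epsilon$. Since $\mathbf k_t^n\in\Delta\mathbb Z^d$,
$$\frac{\|\mathbf k_t^n\|_1}{\sqrt d}\le\min\Big\{\|\mathbf k_t^n\|,\frac{\|\mathbf k_t^n\|^2}{2\delta}\Big\}.$$
Hence $y_t=\langle\hat{\mathbf x}_t,\mathbf 1\rangle/\sqrt d$ satisfies
$$\mathbb E\sum_t|y_{t+1}-y_t|\le2vT.\tag{29}$$
Set
$$J=1+\Big\lfloor\frac PR\Big\rfloor,\qquad m=\min\Big\{\Big\lfloor\frac TJ\Big\rfloor,\Big\lceil\Big(\frac{16vT}{RJ}\Big)^2\Big\rceil\Big\},\qquad L=\Big\lfloor\frac T{Jm}\Big\rfloor\ge\frac T{2Jm}.$$
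Form $J$ segments, each consisting of $m$ blocks of $L$ slots. Remaining slots have zero loss. Each block has an independent uniform sign $\chi$ and loss $D\chi\langle\mathbf x,\mathbf 1\rangle/\sqrt d$.

In each segment, the benchmark takes the better of $\pm x_{\max}\mathbf 1$, and it stays fixed after the last segment. Its path length is at most $(J-1)R\le P$. A sum of $m$ independent signs has expected magnitude at least $\sqrt{m/3}$, by Hölder's inequality and its second and fourth moments. So the benchmark's expected loss is at most $-\frac14DRLJ\sqrt m$.

In the first slot of a block, $y_t$ is independent of that block's sign. In each of the other $L-1$ slots, $y_t$ differs from that value by at most the movement within the block. By (29),
$$\mathbb E\,\mathrm{Gap}(\mathbf u)\ge\frac14DRLJ\sqrt m-2D(L-1)vT\overset{(a)}\ge\frac18DRLJ\sqrt m\ge\frac{DRT}{16\sqrt m}.$$
Here (a) holds because either $m=\lfloor T/J\rfloor$ and $L=1$, or $2vT\le RJ\sqrt m/8$.

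Note that $RJ\ge(R+P)/2$. The estimate $m\le T/J$ gives a gap $\gtrsim D\sqrt{R(R+P)T}$. The estimate $\sqrt m\le1+16vT/(RJ)$ gives a gap $\gtrsim\min\{DRT,DR(R+P)/v\}$.

*2) The term $D\delta T/N$.* Use equal weights, the constant benchmark $\mathbf u^\circ=\frac\Delta{2N}\mathbf 1$, and the loss $\frac D{\sqrt d}\|\mathbf x-\mathbf u^\circ\|_1$. Every global decision lies in $\mathcal G_N$, so each slot contributes at least $D\delta/N$.

*3) The term $D\delta\sigma T$.* Use the same loss with $\mathbf u^\circ=\frac\Delta2\mathbf 1$. Let $w_t^n=\frac{1-\sigma}N+\sigma1\{n=n_t\}$, where the indices $n_t$ are independent and uniform. These weights satisfy (2).

Condition on the decisions of slot $t$, which are independent of $n_t$, and fix a coordinate $i$. The numbers $\alpha_n=\hat x_{t,i}^n-\Delta/2$ have magnitude at least $\Delta/2$. Let $\bar\alpha$ be their mean and
$$X=\hat x_{t+1,i}-\Delta/2=(1-\sigma)\bar\alpha+\sigma\alpha_{n_t}.$$
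Then $\mathbb E|X|\ge|\bar\alpha|$ and $|X|\ge\sigma\Delta/2-|\bar\alpha|$. Adding these gives $\mathbb E|X|\ge\sigma\Delta/4$. Each slot after the first thus contributes at least $D\delta\sigma/2$ in expectation, and the first contributes $D\delta$.

If differentiable losses are required, replace $|x|$ by $\sqrt{x^2+\iota^2}$ in constructions 2 and 3, with $\iota>0$ sufficiently small. ∎

Theorems 1–3 establish (1). An algorithm with expected violation at most $V\ge0$ is feasible for the budget $\epsilon+V/T$. Hence even a violation of $\epsilon T$ improves the minimax gap by at most a constant factor.

### B. Necessity of Randomization

We return to the information structure of Section III. In a deterministic algorithm, $\mathbf x_t^n$ is a function of $n$, $f_1^n,\dots,f_t^n$, and $\hat{\mathbf x}_1,\dots,\hat{\mathbf x}_t$.

For a finite nonempty set $\mathcal A\subset\mathbb Z^d$, let $W(\mathcal A)=\mathbb E\max_{\mathbf j\in\mathcal A}\langle\mathbf j,\boldsymbol\chi\rangle$, with $\boldsymbol\chi$ uniform on $\{\pm1\}^d$. We need a Sudakov-type estimate. Such relations between size and width are standard (cf. [19]), and we include a proof.

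**Lemma 6.** $|\mathcal A|\le3^d\,2^{W(\mathcal A)}$.

*Proof:* We use induction on $d$, the case $d=0$ being trivial. Let $\mathcal A_l\subset\mathbb Z^{d-1}$ be the nonempty sections of $\mathcal A$ with last coordinate $l$, and put $W_\pm=\max_l(W(\mathcal A_l)\pm l)$. Conditioning on $\chi_d$ gives $W(\mathcal A)\ge(W_++W_-)/2$. With $l_0=(W_+-W_-)/2$,
$$W(\mathcal A_l)\le\min\{W_+-l,\ W_-+l\}\le W(\mathcal A)-|l-l_0|.$$
Sum the induction hypothesis over $l$, and use $\sum_{l\in\mathbb Z}2^{-|l-l_0|}\le3$. ∎

**Theorem 4.** Let $k=\lceil54\sqrt{s-1}\rceil$ and $N\ge\min\{T,k^d\}$. For every deterministic algorithm, even one that ignores (4), there are weights, linear losses satisfying Assumption 2, and a constant benchmark $\mathbf u$ such that
$$\mathrm{Gap}(\mathbf u)\ge\frac{D\sqrt{R\delta}}{110}(T-1).$$

*Proof:* Put $r=\sqrt{s-1}=\sqrt{R/(4\delta)}$, $\gamma=D/(2k\sqrt d)$, and $\mathcal J=\{k+1,\dots,2k\}^d$. For $\mathbf j\in\mathcal J$, define
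$$\ell_{t,\mathbf j}(\mathbf x)=\gamma\langle\mathbf j,\mathbf S(\hat{\mathbf x}_t)\mathbf x\rangle.$$
Its gradient has norm at most $D$, and $\ell_{t,\mathbf j}(\hat{\mathbf x}_t)\ge\gamma k\|\hat{\mathbf x}_t\|_1\ge0$.

We can make any chosen $\ell_{t,\mathbf j}$ the global loss of slot $t$, as follows.

- If $N\ge T$, put all weight on device $t$, give it this loss, and give the other devices zero loss.
- If $N\ge k^d$, assign one device to each element of $\mathcal J$. In every slot, give each of these devices its corresponding loss and any other device zero loss. Put all weight on the device assigned to $\mathbf j$.

In either case, the next broadcast is a grid point $\Phi_t(\mathbf j)$, and the map $\Phi_t$ is determined by $\hat{\mathbf x}_1,\dots,\hat{\mathbf x}_t$ alone.

We now construct the broadcasts and sets $\mathcal A_t\subset\mathcal J$ recursively. Call slot $t$ *wide* if $\|\Phi_t(\mathbf j)\|_1\ge rd\Delta$ for some $\mathbf j$, and then take $\mathcal A_t=\{\mathbf j\}$. Otherwise call it *narrow*. In a narrow slot, the number of values of $\Phi_t$ is at most
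$$\sum_{\mathbf y\in\mathbb Z^d}e^{d-\|\mathbf y\|_1/r}\le\big(e(1+2r)\big)^d\le(9r)^d.$$
So $\Phi_t$ is constant on some set $\mathcal A_t$ of size at least $(k/(9r))^d\ge6^d$. Lemma 6 gives $W(\mathcal A_t)\ge d$. In both cases, let $\hat{\mathbf x}_{t+1}$ be the common value of $\Phi_t$ on $\mathcal A_t$. By induction, all choices $\mathbf j_t\in\mathcal A_t$ produce these same broadcasts.

Draw $\boldsymbol\chi$ uniformly and take the constant benchmark $x_{\max}\boldsymbol\chi$. Choose each $\mathbf j_t\in\mathcal A_t$ to minimize the benchmark's loss. The expected value of that loss in slot $t$ is $-\gamma x_{\max}W(\mathcal A_t)\le0$. Since $k\le55r$, a narrow slot contributes through the benchmark at least
$$\gamma x_{\max}d=\frac{DR}{4k}\ge\frac{D\sqrt{R\delta}}{110}$$
to the expected gap. A wide slot $t<T$ forces the algorithm's loss in slot $t+1$ to be at least $\gamma krd\Delta=D\sqrt{R\delta}/2$. All remaining contributions are nonnegative. Summing over $t<T$ and fixing a suitable $\boldsymbol\chi$ proves the theorem. ∎

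Thus, against general benchmarks, no deterministic guarantee that is uniform in $N$ can improve the order $\sqrt{R\delta}$ arising in [1].

## VII. Application to Federated Learning

In federated learning, $w_t^n$ is usually the fraction of the samples of slot $t$ held by device $n$. Fix the quantizer and the budget, and let $P=o(T)$. By Theorem 1, the expected time-averaged gap of ODOSR is asymptotically $\mathcal O(D\kappa\delta)$. The table gives the resulting guarantees.

| Weights | Valid $\sigma$ | Limiting gap per slot |
|---|---|---|
| Equal batch sizes | $0$ | $\mathcal O(D\delta/N)$ |
| Batch sizes within a factor of two | $1/\sqrt N$ | $\mathcal O(D\delta/\sqrt N)$ |
| Uniform over an unknown, changing set of $m$ devices | $1/\sqrt m$ | $\mathcal O(D\delta/\sqrt m)$ |
| Arbitrary | $1$ | $\mathcal O(D\delta)$ |

With $s=2^b$, Theorems 1 and 3 show that $b=\log_2(1+\kappa DR/\omega)+\mathcal O(1)$ is necessary and sufficient for a limiting gap $\omega\le DR$ over the weight class (2). The bound of [1] with $\Lambda_T=\delta T$ requires $b\ge2\log_2(DR/\omega)-\mathcal O(1)$. To leading order, the bit length is halved, and equal weights save up to $\log_2N$ further bits. These are worst-case statements. We have not optimized the constants or run experiments.

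## VIII. Conclusions

We have determined the minimax performance gap of online distributed optimization with quantized decisions and a temporal similarity constraint. It is the sum of the usual dynamic regret, a cost for the limited speed of the decisions, and a resolution cost of $D\delta(1/N+\sigma)$ per slot. ODOSR attains this rate without violating the constraint, while deterministic algorithms in general cannot. We leave open whether the same rate is attainable without a bound on $\sigma$, and what the rate is for smooth or strongly convex losses.

## References

[1] J. Wang, M. Dong, B. Liang, G. Boudreau, and A. Afana, "Exploring temporal similarity for joint computation and communication in online distributed optimization," *IEEE Trans. Netw.*; early version in *Proc. IEEE INFOCOM*, 2023.

[2] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *Proc. NeurIPS*, 2024.

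[3] K. Yu, J. Lee, and D. Lee, "Constrained online convex optimization without Slater's condition," arXiv:2606.31480, 2026.

[4] J. Wang *et al.*, "Doubly-bounded queue for constrained online learning: Keeping pace with dynamics of both loss and constraint," in *Proc. AAAI*, 2025.

[5] D. Golovin, D. Sculley, H. B. McMahan, and M. Young, "Large-scale learning with less RAM via randomization," in *Proc. ICML*, 2013.

[6] H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein, "Training quantized nets: A deeper understanding," in *Proc. NeurIPS*, 2017.

[7] A. T. Suresh, Z. Sun, J. H. Ro, and F. Yu, "Correlated quantization for distributed mean estimation and optimization," in *Proc. ICML*, 2022.

[8] S. Yang, D.-Y. Li, and L. Zhang, "Distributed online convex optimization with compressed communication: Optimal regret and applications," arXiv:2604.09276, 2026.

[9] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

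[10] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *Proc. NeurIPS*, 2018.

[11] G. Wang, Y. Wan, T. Yang, and L. Zhang, "Online convex optimization with continuous switching constraint," in *Proc. NeurIPS*, 2021.

[12] P. Zhao, Y.-H. Yan, Y.-X. Wang, and Z.-H. Zhou, "Non-stationary online learning with memory and non-stochastic control," arXiv:2102.03758, 2021.

[13] R. Patel, "When is tracking affordable? A movement-budget feasibility threshold for dynamic regret," arXiv:2611.02812, 2026.

[14] J. Altschuler and K. Talwar, "Online learning over a finite action set with limited switching," in *Proc. COLT*, 2018.

[15] L. Zhang, W. Jiang, J. Yi, and T. Yang, "Smoothed online convex optimization based on discounted-normal-predictor," in *Proc. NeurIPS*, 2022.

[16] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

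[17] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, 2009.

[18] R. J. Serfling, "Probability inequalities for the sum in sampling without replacement," *Ann. Statist.*, vol. 2, 1974.

[19] A. Barvinok and A. Samorodnitsky, "The distance approach to approximate combinatorial counting," *Geom. Funct. Anal.*, vol. 11, 2001.
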